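\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\T}{\mathbf{T}}

\begin{document}

\title{A short proof of asymptotic optimality for oddball detection with observations from an exponential family}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
One of $K$ arms differs from the rest and must be located with prescribed confidence. The observations come from a vector exponential family with unknown parameters, and both delay and switching are penalised. Prabhu, Bhashyam, Gopalan and Sundaresan showed that a sluggish policy built on a modified generalised likelihood ratio is asymptotically optimal for this task. A short, self-contained proof of their theorem is given here. The averaged likelihood is bounded by a symmetry argument that holds for all data, and the remaining analysis needs only fourth moments and continuity. The proof also gives the exact growth rate of the cost for each value of the switching parameter. A separate argument shows that the original assumption of uniformly positive sampling weights, which fails for Gaussian observations of unknown variance, can be dropped.
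\end{abstract}

\section{Introduction}

We revisit the search for an odd arm in a $K$-armed bandit. One arm draws its observations from one member of a vector exponential family, and the other $K-1$ arms share a second member. Neither member is known. A decision maker observes one arm at a time, pays for every observation and every change of arm, and must eventually name the odd arm with error probability at most $\alpha$. Prabhu et al.\ \cite[Th.~9]{prabhu17} showed that the least expected cost grows as $\log(1/\alpha)/D^*$ for an explicit constant $D^*$, and that their policy $\pi_{SM}$ approaches this rate. Our purpose is to give a simpler proof of that theorem.

The problem belongs to the theory of sequential design begun by Chernoff \cite{chernoff} and Albert \cite{albert}. Vaidhiyan and Sundaresan treated Poisson observations in \cite{vs-oddball}, using the statistic that $\pi_{SM}$ inherits, and studied slowed switching in \cite{vs-switch}. Garivier and Kaufmann \cite{garivier} solved the corresponding best arm problem. Later work covers Markov arms \cite{karthik}, general composite hypotheses \cite{deshmukh,prabhu20}, clustering on finite alphabets \cite{yavas}, and general dominated models \cite{degenne}. These later results concern other policies. The closest is \cite{prabhu20}, which keeps the vector family and the switching costs but adds forced exploration.

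Most of the effort in \cite{prabhu17} goes into the expected stopping time. An almost sure limit is first obtained from a Laplace approximation, a growth lemma for relative entropy, and a decomposition of time into geometric runs. The statistic is then analysed again, in seven pieces, to obtain an exponential tail bound and uniform integrability. We replace both stages by a single argument, which shows that the statistic lags behind any slope smaller than $D^*$ at a number of instants that has finite mean.

This is complete convergence in the sense of Hsu and Robbins \cite{hsu}. Its use for sequential tests, and that of the related quick convergence, is well established; see Lai \cite{lai} and Tartakovsky \cite{tartakovsky}. Similar devices appear for bandits in \cite{garivier} and in Qin and Russo \cite{qin}. Our converse is the standard change of measure \cite{kaufmann}. The error bound, the formula for $D^*$, and the plan of proving a positive drift before the exact one come from \cite{vs-oddball,prabhu17}. We prove all of these here, and use no result of those papers.

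\subsection{Our contributions}
\begin{itemize}
\item We prove \cite[Th.~9]{prabhu17} without Laplace approximations, exponential concentration, renewal arguments or uniform integrability.
\item We evaluate the limit of the normalised cost for each fixed switching parameter. This limit appears in the statement of the theorem, but is only bounded from above and below in \cite{prabhu17}.
\item We show that the sampling assumption of \cite{prabhu17} can be removed without adding forced exploration. This is done in Appendix~\ref{app:assumption}, which is not needed for the original theorem.
\end{itemize}

\subsection{Overview of the proof}
Averaging over a small ball centred at the true parameter shows that the averaged likelihood is never much smaller than the true likelihood. The maximised likelihood has a closed form. Together these show that the statistic of the odd arm is at least about $nG(w_n)$, where $w_n$ is the vector of sampling proportions and $G$ is the function whose maximum is $D^*$. We use this inequality twice. First, $G(w_n)$ stays away from zero, so the policy guesses the right arm. The policy then samples in the right proportions, so $G(w_n)$ approaches $D^*$. Sluggishness enters only through a telescoping sum.

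\section{Preliminaries}

\subsection{Exponential family basics}
Consider a minimal exponential family
\[
f(x|\eta)=h(x)\exp\big(\eta^\top\T(x)-A(\eta)\big),\qquad \eta\in\Psi,
\]
with $\Psi\subset\mathbb{R}^d$ open and convex. We recall some standard facts \cite[Ch.~3]{wainwright}. All moments of $\T(X)$ are finite, and $A$ is smooth with positive definite Hessian. The expectation parameter $\kappa(\eta)=\nabla A(\eta)$, which is the mean of $\T(X)$, maps $\Psi$ diffeomorphically onto an open set $\M$. We write $\eta(\cdot)$ for the inverse map. As in \cite[Sec.~II-A and Prop.~3]{prabhu17}, convex combinations of expectation parameters are taken to be expectation parameters, that is, $\M$ is convex. This is automatic when $d=1$ or when $\Psi$ is the whole natural parameter space.

For $\kappa\in\M$, the maximum in
\begin{equation}\label{eq:F}
F(\kappa):=\max_{\eta\in\Psi}\{\eta^\top\kappa-A(\eta)\}
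\end{equation}
is attained at $\eta(\kappa)=\nabla F(\kappa)$. Thus $F$ is also smooth with positive definite Hessian. With $\kappa_1=\kappa(\eta_1)$, relative entropy is given by
\begin{equation}\label{eq:D}
D(\eta_1\|\eta)=F(\kappa_1)-\eta^\top\kappa_1+A(\eta).
\end{equation}

\subsection{Problem model}
Let $K\ge3$. In the configuration $\psi=(i,\eta_1,\eta_2)$, where $\eta_1\ne\eta_2$ lie in $\Psi$, arm $i$ has parameter $\theta_i=\eta_1$ and each arm $a\ne i$ has parameter $\theta_a=\eta_2$. Put $\kappa_1=\kappa(\eta_1)$, $\kappa_2=\kappa(\eta_2)$ and $\mu_a=\kappa(\theta_a)$. Throughout, $\psi$ is the true configuration, and $P$ and $E$ refer to it.

At time $t$, a policy uses the past and its own randomisation to select an arm $A_t$, and observes $X_t\sim f(\cdot|\theta_{A_t})$. It stops after $\tau\geq1$ observations and names an arm $\delta$. For $\alpha\in(0,1)^K$, the class $\Pi(\alpha)$ consists of the policies for which $\delta\ne k$ has probability at most $\alpha_k$ under every configuration with odd arm $k$, for every $k$. Write $\|\alpha\|=\max_k\alpha_k$.

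\subsection{Costs}
A move from arm $a$ to arm $b$ costs $g(a,b)\in[0,g_{\max}]$, where $g_{\max}<\infty$ and $g(a,a)=0$. The total cost of a policy $\pi$ is
\[
C(\pi)=\tau+\sum_{t=1}^{\tau-1}g(A_t,A_{t+1}).
\]

\section{The converse (Lower bound on the cost)}

\subsection{The lower bound}
For a probability vector $\lambda$ on the arms, define
\begin{equation}\label{eq:G}
G(\lambda):=\inf_{\psi'}\sum_a\lambda(a)D(\theta_a\|\theta'_a),\qquad
D^*=D^*(i,\eta_1,\eta_2):=\max_\lambda G(\lambda).
\end{equation}
The infimum is over configurations $\psi'=(j,\eta_1',\eta_2')$ with $j\ne i$, and $\theta'_a$ is the parameter of arm $a$ under $\psi'$. Proposition~\ref{prop:G} shows that the maximum exists and is positive.

\begin{proposition}\label{prop:lower}
Every $\pi\in\Pi(\alpha)$ satisfies
\[
E[C(\pi)]\ \ge\ E[\tau]\ \ge\ \frac{(1-\|\alpha\|)\log(1/\|\alpha\|)-\log2}{D^*}.
\]
\end{proposition}

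\begin{IEEEproof}
We may assume $E[\tau]<\infty$. Let $\lambda(a)$ be the expected number of observations of arm $a$, divided by $E[\tau]$. Fix $\psi'$ as in (\ref{eq:G}), and let $\Lambda$ be the log-likelihood ratio of $\psi$ to $\psi'$ at time $\tau$. Wald's identity gives $E[\Lambda]=E[\tau]\sum_a\lambda(a)D(\theta_a\|\theta'_a)$. With $\beta=\log(1/\|\alpha\|)$, a change of measure gives
\[
E\big[\exp(\beta1_{\{\delta=i\}}-\Lambda)\big]\le1+e^\beta P(\delta=i\mid\psi')\le2.
\]
By Jensen's inequality, $E[\Lambda]\ge(1-\|\alpha\|)\beta-\log2$. Take the infimum over $\psi'$ and use $G(\lambda)\le D^*$.
\end{IEEEproof}

\subsection{A closer look at $D^*$ and its maximiser}
Let $r=(K-2)/(K-1)$. For $x,y\ge0$, define
\[
J(x,y):=xF(\kappa_1)+yF(\kappa_2)-(x+y)F\Big(\frac{x\kappa_1+y\kappa_2}{x+y}\Big),\qquad J(0,0):=0.
\]

\begin{proposition}\label{prop:G}
We have
\begin{equation}\label{eq:GJ}
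G(\lambda)=\min_{j\ne i}J\big(\lambda(i),\,1-\lambda(i)-\lambda(j)\big).
\end{equation}
The function $G$ is continuous, and is positive when all entries of $\lambda$ are positive. It has a unique maximiser $\lambda^*=\lambda^*(i,\eta_1,\eta_2)$, which is continuous in $(\eta_1,\eta_2)$. The weight $\lambda^*(i)\in(0,1)$ maximises $x\mapsto J(x,r(1-x))$, and the other arms have equal weights.
\end{proposition}

\begin{IEEEproof}
By continuity, we may ignore the constraint $\eta_1'\ne\eta_2'$ in (\ref{eq:G}). The term of arm $j$ vanishes at $\eta_1'=\eta_2$. Minimising the other terms over $\eta_2'$ by (\ref{eq:D}) and (\ref{eq:F}) gives (\ref{eq:GJ}). In particular, $G$ is jointly continuous in $(\lambda,\eta_1,\eta_2)$.

The function $J$ is positively homogeneous and vanishes on both axes. Since $F$ is strictly convex and $\kappa_1\ne\kappa_2$,
\[
J(v+v')>J(v)+J(v')\quad\text{for linearly independent }v,v'\in[0,\infty)^2.
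\]
It follows that $J(x,y)$ increases strictly in $y$ when $x>0$, and that $x\mapsto J(x,r(1-x))$ is strictly concave. The first fact gives the positivity of $G$, as $K\ge3$. A maximiser therefore has $x=\lambda(i)\in(0,1)$. For such $x$, the same fact gives $G(\lambda)\le J(x,r(1-x))$, with equality exactly when the other arms have equal weights. Strict concavity now gives uniqueness. Finally, the unique maximiser of a jointly continuous function over a fixed compact set depends continuously on the parameters.
\end{IEEEproof}

\subsection{Nontrivial sampling of all actions}
The main theorem of \cite{prabhu17} is proved there under the following hypothesis, which we adopt until Appendix~\ref{app:assumption}.

\begin{assumption}\label{as:sampling}
There is a $c_K>0$ such that, for every configuration, all entries of $\lambda^*$ are at least $c_K$.
\end{assumption}

\section{The sluggish and modified GLRT}

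In this section we recall the policy of \cite{prabhu17}, a variant of the generalised likelihood ratio test (GLRT).

\subsection{Notations}
Let
\[
N_a^n=\sum_{t\le n}1_{\{A_t=a\}},\quad w_n(a)=\frac{N_a^n}{n},\quad
Y_a^n=\sum_{t\le n}\T(X_t)1_{\{A_t=a\}},\quad Y^n=\sum_aY_a^n.
\]
Under the hypothesis that arm $j$ is odd, the two expectation parameters are estimated by
\[
\hat\kappa_1^n(j)=\frac{Y_j^n}{N_j^n},\qquad \hat\kappa_2^n(j)=\frac{Y^n-Y_j^n}{n-N_j^n}.
\]

\subsection{GLR statistic}
Up to a factor common to all configurations, the likelihood at time $n$ is
\[
f_n(j,\eta,\eta')=\exp\big\{\eta^\top Y_j^n-N_j^nA(\eta)+(\eta')^\top(Y^n-Y_j^n)-(n-N_j^n)A(\eta')\big\}.
\]
Let $p$ be a positive continuous probability density on $\Psi$, for example the conjugate prior used in \cite{prabhu17}. The averaged likelihood, the maximised likelihood and the statistic are
\begin{gather*}
\tilde f_n(j)=\iint f_n(j,\eta,\eta')\,p(\eta)p(\eta')\,d\eta\,d\eta',\qquad
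\hat f_n(j)=\sup_{\eta,\eta'\in\Psi}f_n(j,\eta,\eta'),\\
Z_k(n)=\min_{j\ne k}\log\frac{\tilde f_n(k)}{\hat f_n(j)}.
\end{gather*}
We take $\hat f_n(j)$ to be the exact supremum even when it is infinite or not attained, since the error bound invoked in \cite[Prop.~6]{prabhu17} requires it to dominate every likelihood with odd arm $j$.

\subsection{The policy $\pi_{SM}(L,\gamma)$}
The parameters are $L\ge1$ and $\gamma\in(0,1]$. Start with $A_1=1$, and proceed as follows after the $n$th observation.
\begin{itemize}
\item Select an arm $k=i^*(n)$ that maximises $Z_k(n)$, breaking ties at random.
\item If $Z_k(n)\ge\log((K-1)L)$, stop and output $k$.
\item Otherwise, toss an independent coin. With probability $1-\gamma$, keep $A_{n+1}=A_n$. With probability $\gamma$, draw $A_{n+1}$ from
\[
\lambda_n:=\lambda^*\big(k,\eta(\hat\kappa_1^n(k)),\eta(\hat\kappa_2^n(k))\big).
\]
\end{itemize}
The last formula needs the two estimates to be distinct points of $\M$. At any other time, which we call \emph{degenerate}, $\lambda_n$ may be any probability vector that depends on the history and has entries at least a fixed $c_0>0$. Under Assumption~\ref{as:sampling} this includes the choice in \cite{prabhu17}, where $\lambda^*$ is evaluated at near-maximisers of the likelihood.

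The sampling rule does not involve $L$. We therefore let it run forever, and regard $\tau$ as the first time at which the threshold is reached. Let $\F_n$ be the history up to and including the choice of $\lambda_n$. Then
\begin{equation}\label{eq:transition}
P(A_{n+1}=a\mid\F_n)=(1-\gamma)1_{\{A_n=a\}}+\gamma\lambda_n(a).
\end{equation}

\section{Achievability preliminaries}

Say that a statement indexed by $n$ holds \emph{typically} if the number of $n$ for which it fails has finite mean. A statement about an undefined quantity counts as failing. We write $V_n=o_c(1)$ if, for every $\epsilon>0$, $|V_n|\le\epsilon$ typically. Finitely many typical statements typically hold together, so $o_c(1)$ terms can be added, multiplied by bounded factors, and passed through uniformly continuous functions just like $o(1)$ terms. Constants below may depend on $\psi$ and $\gamma$, but never on $L$.

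\subsubsection{Drift of the statistic}
The next proposition is the heart of the proof.

\begin{proposition}\label{prop:drift}
We have $\lambda_n=\lambda^*+o_c(1)$ and $w_n=\lambda^*+o_c(1)$. For every $\epsilon>0$, typically $Z_i(n)\ge(D^*-\epsilon)n$.
\end{proposition}

\begin{IEEEproof}
See Appendix~\ref{app:drift}.
\end{IEEEproof}

\subsubsection{Expected stopping time}
The delay is now bounded by counting.

\begin{proposition}\label{prop:time}
For every $L$ we have $E[\tau]<\infty$, and $\limsup_{L\to\infty}E[\tau]/\log L\le1/D^*$.
\end{proposition}

\begin{IEEEproof}
Fix $\epsilon\in(0,D^*)$. Every $n<\tau$ has $Z_i(n)<\log((K-1)L)$. Hence
\[
\tau\le1+\frac{\log((K-1)L)}{D^*-\epsilon}+\#\{n:Z_i(n)<(D^*-\epsilon)n\}.
\]
The last term does not depend on $L$, and has finite mean by Proposition~\ref{prop:drift}.
\end{IEEEproof}

\subsubsection{Probability of false detection}
The following is the argument of \cite{vs-oddball} in martingale form.

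\begin{proposition}\label{prop:error}
If $L=1/\min_k\alpha_k$, then $\pi_{SM}(L,\gamma)\in\Pi(\alpha)$.
\end{proposition}

\begin{IEEEproof}
The policy stops almost surely by Proposition~\ref{prop:time}. For $j\ne i$, the ratio $\tilde f_n(j)/f_n(\psi)$ is an average of likelihood ratios, and hence a nonnegative martingale of mean one. It is at least $e^{Z_j(n)}$, because $f_n(\psi)\le\hat f_n(i)$. By Ville's inequality, such a martingale ever reaches a level $u$ with probability at most $1/u$. Thus $P(\delta=j)\le1/((K-1)L)$, and summing over $j\ne i$ gives $P(\delta\ne i)\le1/L\le\alpha_i$.
\end{IEEEproof}

\subsubsection{Achievability}
Let $\bar g=\sum_{a,b}\lambda^*(a)\lambda^*(b)g(a,b)$, so that $0\le\bar g\le g_{\max}$.

\begin{proposition}\label{prop:cost}
For every $\gamma\in(0,1]$,
\[
\lim_{L\to\infty}\frac{E[C(\pi_{SM}(L,\gamma))]}{\log L}=\frac{1+\gamma\bar g}{D^*}.
\]
\end{proposition}

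\begin{IEEEproof}
See Appendix~\ref{app:cost}.
\end{IEEEproof}

\section{The main result}

We can now prove \cite[Th.~9]{prabhu17}.

\begin{theorem}\label{thm:main}
Let $\psi=(i,\eta_1,\eta_2)$ be the configuration of the arms. Suppose that the tolerance vectors $\alpha^{(n)}$ satisfy
\[
\|\alpha^{(n)}\|\to0\quad\text{and}\quad\limsup_{n\to\infty}\frac{\|\alpha^{(n)}\|}{\min_k\alpha_k^{(n)}}<\infty,
\]
and put $L_n=1/\min_k\alpha_k^{(n)}$. Then $\pi_{SM}(L_n,\gamma)\in\Pi(\alpha^{(n)})$ for all $n$ and $\gamma$, and
\[
\liminf_{n\to\infty}\inf_{\pi\in\Pi(\alpha^{(n)})}\frac{E[C(\pi)]}{\log L_n}
=\lim_{\gamma\to0}\lim_{n\to\infty}\frac{E[C(\pi_{SM}(L_n,\gamma))]}{\log L_n}
=\frac1{D^*(i,\eta_1,\eta_2)}.
\]
\end{theorem}

\begin{IEEEproof}
Proposition~\ref{prop:error} gives membership of $\Pi(\alpha^{(n)})$, and Proposition~\ref{prop:cost} gives the second equality. Together they show that the left-hand side is at most $1/D^*$. Since $\log L_n=\log(1/\|\alpha^{(n)}\|)+O(1)$, Proposition~\ref{prop:lower} shows that it is at least $1/D^*$.
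\end{IEEEproof}

\section{Summary}

The optimality of $\pi_{SM}$ follows from one lower bound on its statistic, applied first to identify the odd arm and then to identify the drift. Counting the instants at which this bound fails controls the expected delay directly. The cost grows as $(1+\gamma\bar g)(\log L)/D^*$, which approaches the lower bound as $\gamma\to0$. Appendix~\ref{app:assumption} shows that these conclusions hold without Assumption~\ref{as:sampling}.

\appendices

\section{Proofs in the analysis}

\subsection{Two elementary lemmas}

\begin{lemma}\label{lem:avg}
Let $\bar\xi_n=n^{-1}\sum_{t\le n}\xi_t$, where the $\xi_t$ are random vectors.
\begin{enumerate}
\item[(a)] If the $\xi_t$ are martingale differences with $\sup_tE|\xi_t|^4<\infty$, then $E|\bar\xi_n|^4=O(n^{-2})$ and $\bar\xi_n=o_c(1)$.
\item[(b)] If $\xi_t=o_c(1)$ and $|\xi_t|\le M$ for a constant $M$, then $\bar\xi_n=o_c(1)$.
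\end{enumerate}
\end{lemma}

\begin{IEEEproof}
(a) It suffices to treat each coordinate. Burkholder's inequality \cite[Th.~2.10]{hall} states that $E(\sum_{t\le n}\xi_t)^4\le C_4E(\sum_{t\le n}\xi_t^2)^2$ for an absolute constant $C_4$. The right-hand side is $O(n^2)$ by the Cauchy--Schwarz inequality. Hence $P(|\bar\xi_n|>\epsilon)=O(n^{-2})$, which is summable.

(b) The count $\nu=\#\{t:|\xi_t|>\epsilon\}$ has finite mean, and $|\bar\xi_n|\le\epsilon+M\nu/n$. So $|\bar\xi_n|>2\epsilon$ for at most $M\nu/\epsilon$ values of $n$.
\end{IEEEproof}

The next lemma replaces the Laplace approximation. The idea of removing the linear term by a symmetric perturbation is familiar from regret bounds for Bayesian mixtures; see Kakade and Ng \cite{kakade}.

\begin{lemma}\label{lem:mix}
For every $\epsilon>0$ there is a constant $q>0$ such that $\tilde f_n(i)\ge qe^{-\epsilon n}f_n(\psi)$ for all $n$ and all data.
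\end{lemma}

\begin{IEEEproof}
Choose a ball $S$ centred at the origin and a number $p_0>0$ such that, for $u\in S$ and $l=1,2$, we have $\eta_l+u\in\Psi$, $A(\eta_l+u)\le A(\eta_l)+\epsilon$ and $p(\eta_l+u)\ge p_0$. For $u,v\in S$,
\[
f_n(i,\eta_1+u,\eta_2+v)\ge e^{-\epsilon n}f_n(\psi)\,e^{u^\top Y_i^n}\,e^{v^\top(Y^n-Y_i^n)}.
\]
By symmetry, $\int_Se^{u^\top y}du=\int_S\cosh(u^\top y)\,du\ge\mathrm{vol}(S)$ for every $y$. Integrating over $S\times S$ proves the claim with $q=(p_0\,\mathrm{vol}(S))^2$.
\end{IEEEproof}

\subsection{Proof for the drift (Proposition \ref{prop:drift})}\label{app:drift}

We use Assumption~\ref{as:sampling} only through the following consequence:
\begin{equation}\label{eq:explore}
\text{for some }c>0,\text{ typically }\min_a\lambda_n(a)\ge c.
\end{equation}

\emph{Step 1: The sample means converge.}
By (\ref{eq:transition}), the terms of the sum
\[
\sum_{t\le n}\big(1_{\{A_{t+1}=a\}}-(1-\gamma)1_{\{A_t=a\}}-\gamma\lambda_t(a)\big)
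=\gamma\Big(N_a^n-\sum_{t\le n}\lambda_t(a)\Big)+1_{\{A_{n+1}=a\}}-1_{\{A_1=a\}}
\]
are bounded martingale differences. The variables $(\T(X_t)-\mu_a)1_{\{A_t=a\}}$ are martingale differences with bounded fourth moments. Lemma~\ref{lem:avg}(a) therefore gives
\begin{equation}\label{eq:lln}
w_n=\frac1n\sum_{t\le n}\lambda_t+o_c(1),\qquad \frac{Y_a^n-N_a^n\mu_a}{n}=o_c(1).
\end{equation}
By (\ref{eq:explore}), Lemma~\ref{lem:avg}(b) applies to $1_{\{\lambda_t(a)<c\}}$. Hence, for every arm $a$,
\begin{equation}\label{eq:means}
w_n(a)\ge c/2\ \text{ typically},\qquad\text{and so}\qquad Y_a^n/N_a^n=\mu_a+o_c(1).
\end{equation}

\emph{Step 2: A lower bound on the statistic.}
Fix $j\ne i$, and put $x=w_n(i)$ and $y=1-w_n(i)-w_n(j)$. By (\ref{eq:means}),
\[
\hat\kappa_1^n(j)=\kappa_2+o_c(1),\qquad
\hat\kappa_2^n(j)=\frac{x\kappa_1+y\kappa_2}{x+y}+o_c(1).
\]
Both estimates thus typically lie in a fixed compact neighbourhood of the segment $[\kappa_1,\kappa_2]$ in $\M$, on which $F$ is uniformly continuous. When they do, (\ref{eq:F}) gives $\log\hat f_n(j)=N_j^nF(\hat\kappa_1^n(j))+(n-N_j^n)F(\hat\kappa_2^n(j))$. Therefore
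\[
\frac1n\log\hat f_n(j)=w_n(j)F(\kappa_2)+(x+y)F\Big(\frac{x\kappa_1+y\kappa_2}{x+y}\Big)+o_c(1).
\]
Also, by (\ref{eq:lln}) and the identity $\theta_a^\top\mu_a-A(\theta_a)=F(\mu_a)$,
\[
\frac1n\log f_n(\psi)=w_n(j)F(\kappa_2)+xF(\kappa_1)+yF(\kappa_2)+o_c(1).
\]
The second expression exceeds the first by $J(x,y)+o_c(1)$. Lemma~\ref{lem:mix} and (\ref{eq:GJ}) now show that, for every $\epsilon>0$,
\begin{equation}\label{eq:key}
Z_i(n)/n\ge G(w_n)-\epsilon\quad\text{typically}.
\end{equation}

\emph{Step 3: The right arm is guessed.}
The function $G$ has a positive minimum on the compact set $\{\lambda:\min_a\lambda(a)\ge c/2\}$. So (\ref{eq:means}) and (\ref{eq:key}) show that typically $Z_i(n)>0$. In that case every $j\ne i$ satisfies
\[
\tilde f_n(j)\le\hat f_n(j)<\tilde f_n(i)\le\hat f_n(i),
\]
so that $Z_j(n)<0$. Thus typically $i^*(n)=i$.

\emph{Step 4: The right proportions are used.}
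By (\ref{eq:means}), $\hat\kappa_l^n(i)=\kappa_l+o_c(1)$ for $l=1,2$. With Step~3, this shows that $n$ is typically not degenerate and, by the continuity of $\lambda^*$, that $\lambda_n=\lambda^*+o_c(1)$. Lemma~\ref{lem:avg}(b) and (\ref{eq:lln}) give $w_n=\lambda^*+o_c(1)$. Hence $G(w_n)=D^*+o_c(1)$, and a second use of (\ref{eq:key}) finishes the proof. \hfill\IEEEQED

\subsection{Proof for the total cost (Proposition \ref{prop:cost})}\label{app:cost}

Propositions~\ref{prop:lower}, \ref{prop:time} and~\ref{prop:error}, with $\alpha=(1/L,\ldots,1/L)$, give $E[\tau]/\log L\to1/D^*$. Write
\[
C(\pi_{SM}(L,\gamma))=\tau+\gamma\bar g(\tau-1)+R_{\tau-1},\qquad
R_n:=\sum_{t\le n}\big(g(A_t,A_{t+1})-\gamma\bar g\big).
\]
It remains to show that $E|R_{\tau-1}|=o(\log L)$. By (\ref{eq:transition}) and $g(a,a)=0$, the conditional mean of $g(A_t,A_{t+1})$ given $\F_t$ is $\gamma\sum_b\lambda_t(b)g(A_t,b)$. The two parts of Lemma~\ref{lem:avg} and Proposition~\ref{prop:drift} then give
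\[
\frac{R_n}{n}=\gamma\sum_{a,b}w_n(a)\lambda^*(b)g(a,b)-\gamma\bar g+o_c(1)=o_c(1).
\]
So, for $\epsilon>0$, the count $\nu=\#\{n:|R_n|>\epsilon n\}$ has finite mean. From any $n$, at most $\nu$ steps backwards lead to an $m\ge0$ with $|R_m|\le\epsilon m$, and each step changes $R$ by at most $g_{\max}$. Hence $E|R_{\tau-1}|\le\epsilon E[\tau]+g_{\max}E[\nu]$. Divide by $\log L$, let $L\to\infty$, and then let $\epsilon\to0$. \hfill\IEEEQED

\section{Assumption \ref{as:sampling}: why it can be dropped}\label{app:assumption}

The proof of the original theorem is complete. In this appendix we show that its sampling assumption excludes some standard families, and then remove it.

\subsection{Gaussian distribution with unknown variance}
For zero-mean Gaussians, $\kappa$ is the variance and $F(\kappa)=-\frac12(1+\log\kappa)$. With $\kappa_1=1$ and $\kappa_2=s<1$,
\[
2J(x,y)=y\log\frac1s+(x+y)\log\frac{x+ys}{x+y}.
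\]
Thus $2J(x,r(1-x))/\log(1/s)$ is at most $r(1-x)$, and tends to $r(1-x)$ as $s\to0$ for each fixed $x>0$. Its maximiser $\lambda^*(i)$ must therefore tend to $0$. So Assumption~\ref{as:sampling} fails for this family, contrary to what is stated in \cite[App.~A]{prabhu17}. The same example applies when the mean is also unknown.

\subsection{The general case}
The policy splits the arms into two groups, the current guess and the rest. One group has at least half the samples and is well estimated. The next lemma says that the other group then receives a reasonable weight.

\begin{lemma}\label{lem:weight}
For each compact $Q\subset\M$ there is a $c_1>0$ such that, for distinct $u,v\in\M$, the weight $x=\lambda^*(k,\eta(u),\eta(v))(k)$ satisfies
\[
x\ge\frac{c_1}{1+|u-v|}\ \text{ if }v\in Q,\qquad
1-x\ge\frac{c_1}{1+|u-v|}\ \text{ if }u\in Q.
\]
\end{lemma}

\begin{IEEEproof}
Let $\Delta=|u-v|$, $y=r(1-x)$ and $z=(xu+yv)/(x+y)$. Since $x+y\ge r\ge1/2$, we have $|z-v|\le2x\Delta$ and $|z-u|\le2(1-x)\Delta$. Put $d_u=F(u)-F(z)-\nabla F(z)^\top(u-z)$, and define $d_v$ likewise. The first-order condition for the maximiser in Proposition~\ref{prop:G} reads $d_u=rd_v$, so each of $d_u,d_v$ is at most twice the other. These inequalities are symmetric under exchanging $(u,x)$ with $(v,1-x)$, so we need only treat $v\in Q$.

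Choose $\sigma\in(0,1]$ and $0<m\le M$ such that the closed $\sigma$-neighbourhood of $Q$ lies in $\M$ and the Hessian of $F$ has eigenvalues in $[m,M]$ there. Let $s=|z-v|$ and $\ell=\min(\Delta,\sigma)$. If $s\le\ell$, Taylor's formula with integral remainder along $[v,u]$ gives
\[
\tfrac12m(\ell-s)^2\le d_u\le2d_v\le Ms^2.
\]
Whether or not $s\le\ell$, we conclude that $s\ge\ell/(1+\sqrt{2M/m})$. Now use $x\ge s/(2\Delta)$ and $\ell/\Delta\ge\sigma/(1+\Delta)$.
\end{IEEEproof}

The last step of the next proof charges bad rounds to pulls of poorly estimated arms, in the manner of the analysis of Thompson sampling by Agrawal and Goyal \cite{agrawal}.

\begin{proposition}
Property (\ref{eq:explore}) holds without Assumption~\ref{as:sampling}. Consequently, so do Propositions~\ref{prop:drift}--\ref{prop:cost} and Theorem~\ref{thm:main}.
\end{proposition}

\begin{IEEEproof}
Choose $\rho>0$ such that the closed $\rho$-neighbourhood $Q$ of $[\kappa_1,\kappa_2]$ lies in $\M$. This set is compact and convex. Generate the observations of each arm in advance, and let $\bar T_{a,m}$ be the average of the first $m$ sufficient statistics of arm $a$. Call the pair $(a,m)$ \emph{bad} if $m=0$ or $|\bar T_{a,m}-\mu_a|>\rho$, and let $\B_n=\{a:(a,N_a^n)\text{ is bad}\}$.

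If $\B_n$ is empty, both estimates used by the policy lie in $Q$. All entries of $\lambda_n$ are then bounded below by a positive constant, by Lemma~\ref{lem:weight} or, at a degenerate time, by $c_0$. It thus suffices to prove that $\B_n$ is typically empty.

The second part of (\ref{eq:lln}) did not use (\ref{eq:explore}), so the event
\[
\Omega_n=\Big\{\sum_a|Y_a^n-N_a^n\mu_a|\le\rho n/2\Big\}
\]
holds typically. Let $W_n=1+2\max_{a:N_a^n>0}|Y_a^n/N_a^n|$ and $c_2=\min\{c_0,c_1/(K-1)\}$. We claim that
\begin{equation}\label{eq:claim}
\sum_{a\in\B_n}\lambda_n(a)\ge c_2/W_n\quad\text{on }\Omega_n\cap\{\B_n\ne\emptyset\}.
\end{equation}
This is clear at degenerate times. At other times, let $k=i^*(n)$, and note that $1+|\hat\kappa_1^n(k)-\hat\kappa_2^n(k)|\le W_n$.
\begin{itemize}
\item If $k\notin\B_n$, then $\hat\kappa_1^n(k)\in Q$. By Lemma~\ref{lem:weight}, every other arm, and so every arm of $\B_n$, has weight at least $c_2/W_n$.
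\item If $k\in\B_n$, then $\Omega_n$ forces $N_k^n<n/2$. The other arms together have more than $n/2$ samples, so $\Omega_n$ gives $\hat\kappa_2^n(k)\in Q$. By Lemma~\ref{lem:weight}, $\lambda_n(k)\ge c_2/W_n$.
\end{itemize}

Let $W=1+2\sup_{a,\,m\ge1}|\bar T_{a,m}|$, so that $W_n\le W$. Lemma~\ref{lem:avg}(a) gives $E|\bar T_{a,m}-\mu_a|^4=O(m^{-2})$. Hence $P((a,m)\text{ is bad})=O(m^{-2})$ and, on bounding the supremum of these fourth powers by their sum, $E[W^4]<\infty$. For each pair $(a,m)$, there is at most one $n$ with $A_{n+1}=a$ and $N_a^n=m$. Using (\ref{eq:transition}) and (\ref{eq:claim}), then this observation, and then H\"older's inequality, we obtain
\begin{align*}
\gamma c_2\sum_nP(\Omega_n,\ \B_n\ne\emptyset)
&\le\sum_nE\big[W_n1_{\{A_{n+1}\in\B_n\}}\big]
\le\sum_{a,m}E\big[W1_{\{(a,m)\text{ is bad}\}}\big]\\
&\le(E[W^4])^{1/4}\sum_{a,m}P\big((a,m)\text{ is bad}\big)^{3/4}<\infty.
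\end{align*}
Since $\Omega_n$ holds typically, $\B_n$ is typically empty.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{prabhu17}
G.~R. Prabhu, S.~Bhashyam, A.~Gopalan, and R.~Sundaresan, ``Learning to detect an oddball target with observations from an exponential family,'' arXiv:1712.03682, 2017.

\bibitem{chernoff}
H.~Chernoff, ``Sequential design of experiments,'' \emph{Ann. Math. Statist.}, vol.~30, pp.~755--770, 1959.

\bibitem{albert}
A.~E. Albert, ``The sequential design of experiments for infinitely many states of nature,'' \emph{Ann. Math. Statist.}, vol.~32, pp.~774--799, 1961.

\bibitem{vs-oddball}
N.~K. Vaidhiyan and R.~Sundaresan, ``Learning to detect an oddball target,'' arXiv:1508.05572, 2015.

\bibitem{vs-switch}
N.~K. Vaidhiyan and R.~Sundaresan, ``Active search with a cost for switching actions,'' arXiv:1505.02358, 2015.

\bibitem{garivier}
A.~Garivier and E.~Kaufmann, ``Optimal best arm identification with fixed confidence,'' in \emph{Proc. COLT}, 2016.

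\bibitem{karthik}
P.~N. Karthik and R.~Sundaresan, ``Learning to detect an odd Markov arm,'' arXiv:1904.11361, 2019.

\bibitem{deshmukh}
A.~Deshmukh, S.~Bhashyam, and V.~V. Veeravalli, ``Sequential controlled sensing for composite multihypothesis testing,'' arXiv:1910.12697, 2019.

\bibitem{prabhu20}
G.~R. Prabhu, S.~Bhashyam, A.~Gopalan, and R.~Sundaresan, ``Sequential multi-hypothesis testing in multi-armed bandit problems: An approach for asymptotic optimality,'' arXiv:2007.12961, 2020.

\bibitem{yavas}
R.~C. Yavas, Y.~Huang, V.~Y.~F. Tan, and J.~Scarlett, ``A general framework for clustering and distribution matching with bandit feedback,'' arXiv:2409.05072, 2024.

\bibitem{degenne}
R.~Degenne and G.~Serr\'e, ``The optimal rates of sequential testing and bandit identification,'' arXiv:2612.05673, 2026.

\bibitem{hsu}
P.~L. Hsu and H.~Robbins, ``Complete convergence and the law of large numbers,'' \emph{Proc. Nat. Acad. Sci. USA}, vol.~33, pp.~25--31, 1947.

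\bibitem{lai}
T.~L. Lai, ``Asymptotic optimality of invariant sequential probability ratio tests,'' \emph{Ann. Statist.}, vol.~9, pp.~318--333, 1981.

\bibitem{tartakovsky}
A.~G. Tartakovsky, ``Nearly optimum properties of certain multi-decision sequential rules for general non-i.i.d. stochastic models,'' arXiv:2405.00928, 2024.

\bibitem{qin}
C.~Qin and D.~Russo, ``Optimizing adaptive experiments: A unified approach to regret minimization and best-arm identification,'' arXiv:2402.10592, 2024.

\bibitem{kaufmann}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier, ``On the complexity of best-arm identification in multi-armed bandit models,'' \emph{J. Mach. Learn. Res.}, vol.~17, no.~1, pp.~1--42, 2016.

\bibitem{wainwright}
M.~J. Wainwright and M.~I. Jordan, ``Graphical models, exponential families, and variational inference,'' \emph{Found. Trends Mach. Learn.}, vol.~1, pp.~1--305, 2008.

\bibitem{hall}
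P.~Hall and C.~C. Heyde, \emph{Martingale Limit Theory and Its Application}. Academic Press, 1980.

\bibitem{kakade}
S.~M. Kakade and A.~Y. Ng, ``Online bounds for Bayesian algorithms,'' in \emph{Advances in Neural Information Processing Systems 17}, 2004.

\bibitem{agrawal}
S.~Agrawal and N.~Goyal, ``Further optimal regret bounds for Thompson sampling,'' in \emph{Proc. AISTATS}, 2013.

\end{thebibliography}

\end{document}
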